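\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Exact sensitivity analysis in stratified observational studies\\ with arbitrary doses and outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We construct a sensitivity analysis under Rosenbaum's model that is exact in finite samples for strata of any number and size, for binary, ordinal or continuous treatments, and for any outcome scores. The worst-case unmeasured confounder has a closed form, the test has size equal to its nominal level at that confounder, and it runs in polynomial time. These properties were previously available together only for scores taking two values in each stratum. With continuous doses and outcomes, only a conservative large-sample bound was known beyond pairs. Our test conditions on a random monotone chain of treatment assignments passing through the observed one. The chain is generated by an extension of Fogarty's tilted statistic to general strata and doses. Under the worst-case confounder and contiguous alternatives, the conditioning costs nothing asymptotically. A nonrandomized closed-form version obeys a Berry--Esseen bound that is uniform over patterns of hidden bias and requires no separability condition. Both versions have the same design sensitivity, which solves an explicit scalar equation.
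\end{abstract}

\section{Introduction}

Matching and stratification compare individuals who look alike in their recorded covariates. They do nothing about covariates that went unrecorded. In the model of Rosenbaum (1987, 1989), an unmeasured covariate may distort the assignment of treatments within each stratum by an amount governed by a parameter $\Gamma$. A sensitivity analysis then tests the hypothesis of no effect in a way that remains valid whatever values this covariate takes.

At $\Gamma=1$ there is a complete solution: the permutation test is exact for every design and every statistic, and is easy to simulate. For $\Gamma>1$ a comparable solution exists when the outcome scores take two values in each stratum, as with matched pairs or binary outcomes. One pattern of hidden bias is then least favorable at all significance levels (Rosenbaum, 1988, 1995; Zhang, Small and Heng, 2024).

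Once a stratum has three distinct scores, this structure is lost. With a binary treatment and strata of sizes $n_1,\ldots,n_I$, the exact bound is a maximum over $\prod_i(n_i-1)$ candidates (Rosenbaum and Krieger, 1990). Practice therefore relies on normal approximations (Gastwirth, Krieger and Rosenbaum, 2000; Rosenbaum, 2018). With treatment doses, Zhang, Small and Heng (2024) showed that the worst-case covariate need not be binary, and related its computation to signomial programming, which is NP-hard in general. The general method available for doses is due to Zhang and Heng (2024). It relaxes the model to a linear program with $n_i!$ variables in stratum $i$, uses a conservative variance estimator, and is justified as the number of strata grows. Chiu and Kang (2025) obtain exact bounds for contingency tables when the confounder distinguishes only two groups of treatment levels.

Fogarty (2025) took a different route for matched sets with one treated individual. He modified, or \emph{tilted}, the test statistic so that its largest null expectation is zero and is attained at a known confounder. His test is asymptotic. It assumes bounded set sizes and a condition on the unknown confounder, and he gives an example in which the condition fails and the level is exceeded.

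This paper shows that tilting leads to an exact sensitivity analysis for every stratified design. In \S\ref{sec:tilt} we extend the tilted statistic to arbitrary strata and doses by writing it as a sum over exchanges of doses between a high responder and a low responder. In \S\ref{sec:exact} we use these exchanges to draw a random chain of assignments through the observed one. Given the chain, a single known confounder is least favorable at all levels, and the null distribution follows from a one-step recursion. This is Theorem \ref{thm:exact}, our main result. In \S\ref{sec:large} we give a closed-form version with a uniform error bound, and show that both versions are asymptotically equivalent, near the worst-case confounder, to the test one would use if that confounder were known to be the true one. These results cover many small strata, one large stratum, and any mixture of the two. In \S\ref{sec:ds} we derive the design sensitivity.

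\section{Background and review}

\subsection{Sensitivity analysis after stratification}

There are $I\geq1$ strata. Stratum $i$ has $n_i\geq 2$ individuals, and $N=\sum_i n_i$. Individual $ij$ receives dose $Z_{ij}\in[0,1]$; rescaling the doses to this interval changes only the units of $\Gamma$. A binary treatment has doses in $\{0,1\}$, with any number of treated individuals per stratum. Let $\Omega_i$ be the set of distinct permutations of the doses in stratum $i$, and let $\Omega=\prod_i\Omega_i$. Until \S\ref{sec:ds}, probabilities are conditional on the potential outcomes, the covariates, and the event $Z\in\Omega$.

For $\Gamma=e^\gamma\geq1$, the model of Rosenbaum (1987, 1989) states that $Z$ has distribution
\begin{equation}\label{eq:model}
p_u(z)=\frac{\Gamma^{z^Tu}}{\sum_{b\in\Omega}\Gamma^{b^Tu}}\qquad(z\in\Omega)
\end{equation}
for some unknown $u\in[0,1]^N$. If $z'$ is obtained from $z$ by exchanging the doses of individuals $ij$ and $ik$, then $p=p_u$ satisfies
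\begin{equation}\label{eq:local}
p(z')\leq\Gamma^{|z_{ij}-z_{ik}|}\,p(z).
\end{equation}
Let $\cP_\Gamma$ be the set of all distributions on $\Omega$ that satisfy (\ref{eq:local}) for every such exchange. This class is larger than (\ref{eq:model}); for instance, it allows dependence between strata. Our tests will be valid throughout $\cP_\Gamma$ and will attain their level within (\ref{eq:model}).

We test the sharp null hypothesis that no individual's response depends on the dose. Other sharp hypotheses reduce to this one after the responses are adjusted. Let $q_{ij}$ be scores computed from the responses, such as ranks or the responses themselves. They are fixed under the null, and may depend on $\Gamma$. We center them so that $\sum_jq_{ij}=0$ in each stratum. The usual test statistic is $Z^Tq$, whose variance at $\Gamma=1$ is
\[
\sigma_1^2=\sum_{i=1}^I\nu_i^2\sum_{j=1}^{n_i}q_{ij}^2,\qquad\text{where}\quad \nu_i^2=\frac{1}{n_i-1}\sum_{j=1}^{n_i}(Z_{ij}-\bar Z_i)^2 .
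\]
Write $\kappa=\max_{ij}|q_{ij}|$, $\|q\|^2=\sum_{ij}q_{ij}^2$, and $x^{\pm}=\max(\pm x,0)$.

\subsection{Worst-case tail probabilities}\label{sec:worst}

The conventional analysis maximizes the tail probability of $Z^Tq$ over $u$. The obstacle is visible in one stratum with one treated individual and scores $q_1>q_2>q_3$. For $\Gamma>1$, the chance that the treated score is at least $q_1$ is maximized only at $u=(1,0,0)$. The chance that it is at least $q_2$ is maximized only at $u=(1,1,0)$. No member of the model stochastically dominates the others, so the worst case in one stratum depends on all the other strata and on the critical value.

We do not solve this optimization problem. We instead change the reference set of the test so that a dominating distribution exists.

\section{Tilting with general strata and doses}\label{sec:tilt}

Split stratum $i$ into high and low responders, $\cH_i=\{j:q_{ij}>0\}$ and $\cL_i=\{k:q_{ik}<0\}$, and put $Q_i=\sum_{j\in\cH_i}q_{ij}=\sum_{k\in\cL_i}|q_{ik}|$. Define
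\[
u^*_{ij}=\1\{q_{ij}>0\},\qquad p^*=p_{u^*},
\]
and write $E_*$ for expectation under $p^*$. Let $\cE_i$ be the set of pairs $e=(j,k)$ with $j\in\cH_i$ and $k\in\cL_i$, and let $\cE$ be the disjoint union of the $\cE_i$. For $e=(j,k)\in\cE_i$, set
\[
w_e=q_{ij}|q_{ik}|/Q_i,\qquad d_e(z)=z_{ij}-z_{ik},
\]
and let $z^e$ be $z$ with these two doses exchanged. The weights of the pairs containing individual $ij$ add to $|q_{ij}|$, so $z^Tq=\sum_e w_ed_e(z)$.

We tilt each dose difference by the function
\[
f(d)=(1-\Gamma^{-d})/\gamma,
\]
with $f(d)=d$ at $\Gamma=1$. This function is increasing and satisfies
\begin{equation}\label{eq:balance}
f(-d)=-\Gamma^df(d).
\end{equation}
The \emph{tilted statistic} is $T_\Gamma=\sum_iT_{\Gamma i}$, where $T_{\Gamma i}(z)=\sum_{e\in\cE_i}w_ef\{d_e(z)\}$. At $\Gamma=1$ it is $z^Tq$. For $\Gamma>1$ and $Q_i>0$ the sum factors:
\begin{equation}\label{eq:closed}
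T_{\Gamma i}(z)=\frac{1}{\gamma Q_i}\Bigg\{Q_i^2-\bigg(\sum_{j\in\cH_i}q_{ij}\Gamma^{-z_{ij}}\bigg)\bigg(\sum_{k\in\cL_i}|q_{ik}|\Gamma^{z_{ik}}\bigg)\Bigg\}.
\end{equation}
A function written without its argument is evaluated at $Z$. All proofs are in the appendix.

\begin{lemma}\label{lem:stein}
For every $p\in\cP_\Gamma$, every stratum $i$ and every $G:\Omega\to[0,\infty)$,
\begin{equation}\label{eq:stein}
E_p\{T_{\Gamma i}G(Z)\}\leq\frac12E_p\sum_{e\in\cE_i}w_ef(d_e)\{G(Z)-G(Z^e)\}.
\end{equation}
At $p=p^*$ equality holds for every real $G$. In particular, $E_p(T_{\Gamma i})\leq0=E_*(T_{\Gamma i})$.
\end{lemma}

\subsection{Tilting with a binary treatment}\label{sec:binary}

Let $Q_i^{1\pm}$ and $Q_i^{0\pm}$ be the totals of $q_{ij}^\pm$ over the treated individuals and over the controls in stratum $i$. Then
\[
T_{\Gamma i}=f(1)\,\big(Q_i^{1+}Q_i^{0-}-\Gamma\,Q_i^{0+}Q_i^{1-}\big)/Q_i .
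\]
This has the form of the estimating function of Mantel and Haenszel (1959) for an odds ratio $\Gamma$, with score totals in place of cell counts.

Suppose there is a single treated individual, with score $T_i$. The display becomes $f(1)(T_i^+-\Gamma T_i^-)$, a constant multiple of the tilted statistic of Fogarty (2025). The conventional statistic for this design is also a special case. The largest null expectation $\mu_{\Gamma i}$ of $T_i$ satisfies $\max_u\sum_j\Gamma^{u_{ij}}(q_{ij}-\mu_{\Gamma i})=0$. Hence the scores $\Gamma(q_{ij}-\mu_{\Gamma i})^+-(q_{ij}-\mu_{\Gamma i})^-$ are centered, and their tilted statistic is $\Gamma f(1)(T_i-\mu_{\Gamma i})$. Theorems \ref{thm:exact}--\ref{thm:equiv} below therefore apply to both of the statistics that Fogarty compares.

\section{Exact sensitivity analysis}\label{sec:exact}

Write $T_{\Gamma i}=D_i-U_i$, where
\[
D_i(z)=\sum_{e\in\cE_i}w_e[f\{d_e(z)\}]^+,\qquad U_i(z)=\sum_{e\in\cE_i}w_e[f\{d_e(z)\}]^- .
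\]
An \emph{upward move} in stratum $i$ selects a pair with $d_e(z)<0$, with probability $w_e|f\{d_e(z)\}|/U_i(z)$, and exchanges its doses. The high responder thereby gains the larger dose. A \emph{downward move} selects a pair with $d_e(z)>0$, with probability $w_ef\{d_e(z)\}/D_i(z)$, and exchanges its doses.

Call a statistic $t:\Omega\to\mathbb R$ \emph{increasing} if no upward move decreases it. Examples are $T_\Gamma$, $z^Tq$, and $\sum_{ij}m_i(z_{ij})q_{ij}$ for any nondecreasing dose scores $m_i$. The \emph{chain test} based on $t$ has three steps.

\begin{enumerate}
\item Independently in each stratum, start at the observed $Z_i$ and make upward moves until $U_i=0$. Return to $Z_i$ and make downward moves until $D_i=0$. List the assignments visited from bottom to top as the chain $C_i=(z_i^{(0)},\ldots,z_i^{(\ell_i)})$. Let $C=(C_1,\ldots,C_I)$; it does not record which assignments were observed.
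\item Define probabilities $\omega_i(0),\ldots,\omega_i(\ell_i)$, adding to one, by
\begin{equation}\label{eq:omega}
\omega_i(s+1)\,D_i(z_i^{(s+1)})=\omega_i(s)\,U_i(z_i^{(s)})\qquad(0\leq s<\ell_i).
\end{equation}
\item Given $(C,Z)$, let $Z^*$ have independent components with $Z_i^*=z_i^{(s)}$ with probability $\omega_i(s)$. With $\xi$ an independent uniform variable on $[0,1]$, report
\begin{equation}\label{eq:p}
P_\Gamma=\pr\{t(Z^*)>t(Z)\mid C,Z\}+\xi\,\pr\{t(Z^*)=t(Z)\mid C,Z\}.
\end{equation}
\end{enumerate}

In the Monte Carlo version of step 3, one draws $B$ independent copies of $Z^*$. The $p$-value is the rank of $t(Z)$ from the top among the $B+1$ values, with ties broken at random, divided by $B+1$.

\begin{theorem}\label{thm:exact}
Consider any strata, doses and scores, any $\Gamma\geq1$, and any increasing statistic $t$. Suppose that the sharp null hypothesis holds.
\begin{itemize}
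\item[(i)] For every $p\in\cP_\Gamma$ and every $\alpha\in[0,1]$,
\[
\pr_p(P_\Gamma\leq\alpha\mid C)\;\leq\;\alpha\;=\;\pr_{p^*}(P_\Gamma\leq\alpha\mid C).
\]
The same holds for the Monte Carlo version whenever $\alpha(B+1)$ is an integer.
\item[(ii)] For every chain, $\sum_s\omega_i(s)T_{\Gamma i}(z_i^{(s)})=0$.
\item[(iii)] Every chain has $\ell_i\leq n_i^2/4$. Steps 1 and 2 take $O(\sum_in_i^4)$ arithmetic operations.
\end{itemize}
\end{theorem}

The reason for (i) is short. An upward move multiplies the probability of an assignment by at most $\Gamma^{|d_e|}$ under any $p\in\cP_\Gamma$, and by exactly that factor under $p^*$. So $p/p^*$ is nonincreasing along every chain, which restores the stochastic ordering that was missing in \S\ref{sec:worst}. The same chain can be reached from any of its members, and (\ref{eq:omega}) is what Bayes' rule gives for the starting point under $p^*$. The normalizing constant in (\ref{eq:model}), which for doses is a permanent, never has to be evaluated.

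Part (ii) singles out $t=T_\Gamma$ among increasing statistics. Its reference distribution is centered at zero whichever chain is drawn.

\begin{remark}
Running a Markov chain in both directions from the observed data is the device behind the serial test of Besag and Clifford (1989). Conditioning on a randomly chosen set of assignments is studied by Basse, Feller and Toulis (2019). Both assume a fully known null distribution. Rosenbaum (2025) uses conditioning in a sensitivity analysis for block designs, considering a block given that its treated individual has the largest or the smallest response.
\end{remark}

\begin{remark}
Replacing $\xi$ by one in (\ref{eq:p}) preserves validity. Because the chain depends on $\Gamma$, $P_\Gamma$ need not be monotone in $\Gamma$. To report a sensitivity value, test along an increasing grid and stop at the first acceptance. If the null hypothesis and the model hold at a grid point, the chance of passing that point is at most $\alpha$.
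\end{remark}

\subsection{Illustration: three doses, multiple controls and sign-score statistics}

Take one stratum with $q=(3,-1,-2)$, observed doses $(1/2,0,1)$ and $\Gamma=4$. The two pairs have weights 1 and 2, and the chain is as follows.
\begin{center}
\begin{tabular}{cccccc}
$s$&doses&$\gamma D_i$&$\gamma U_i$&$\gamma T_{\Gamma i}$&$\omega_i(s)$\\ \hline
0&$(0,1/2,1)$&0&7&$-7$&$1/31$\\
1&$(1/2,0,1)$&$1/2$&2&$-3/2$&$14/31$\\
2&$(1,0,1/2)$&$7/4$&0&$7/4$&$16/31$
\end{tabular}
\end{center}
As part (ii) requires, $-7-21+28=0$.

With one treated individual the chain has at most two elements. The treated individual is paired with a control whose score has the opposite sign, chosen with probability proportional to its absolute score. If the two scores are $a>0$ and $-b<0$, the reference odds in favor of the high responder being treated are $\Gamma b/a$. In this case the construction is the classical representation of a mean-zero distribution as a mixture of mean-zero two-point distributions; see Pinelis (2009).

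For matched pairs with unequal scores the chain is all of $\Omega_i$. For a binary treatment and two-valued scores, suppose $m$ individuals in stratum $i$ are treated, $x$ of them in $\cH_i$. Every chain visits each feasible value of $x$ once, and (\ref{eq:omega}) gives the ratio
\[
\frac{\Gamma(|\cH_i|-x)(m-x)}{(x+1)(|\cL_i|-m+x+1)}
\]
for the probabilities of $x+1$ and $x$. This is the extended hypergeometric distribution. In both cases the test reduces to the classical exact sensitivity analysis (Rosenbaum, 1987, 1989, 1995).

\section{Large-sample behavior}\label{sec:large}

\subsection{A closed-form test with a uniform error bound}

The chain test uses auxiliary randomness. To obtain a test that does not, define
\[
\Delta_e(z)=T_\Gamma(z)-T_\Gamma(z^e),\qquad V_\Gamma(z)=\frac12\sum_{e\in\cE}w_ef\{d_e(z)\}\Delta_e(z).
\]
Each summand is nonnegative, and each $\Delta_e$ is found by updating two terms in (\ref{eq:closed}). By Lemma \ref{lem:stein}, $V_\Gamma$ is unbiased under $p^*$ for $\sigma_\Gamma^2=E_*(T_\Gamma^2)$. The closed-form $p$-value is
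\[
\widetilde P_\Gamma=1-\Phi\big(T_\Gamma/\sqrt{V_\Gamma}\big),
\]
where $\Phi$ is the standard normal distribution function and $\widetilde P_\Gamma=1$ if $V_\Gamma=0$.

\begin{theorem}\label{thm:be}
Consider any strata, doses and scores with $\sigma_1>0$. Under the sharp null hypothesis, for every real $x$,
\[
\sup_{p\in\cP_\Gamma}\pr_p\big(T_\Gamma\geq x\sqrt{V_\Gamma}\big)\leq1-\Phi(x)+50\,\Gamma^9(1+|x|)\,\frac{\kappa\|q\|^2}{\sigma_1^3}.
\]
\end{theorem}

We have not tried to optimize the constant or the power of $\Gamma$. When the dose variances $\nu_i^2$ are bounded away from zero, the error is of order $\kappa/\|q\|$. For bounded scores with $\|q\|^2$ of order $N$, this is the usual rate $N^{-1/2}$.

In matched sets of bounded size with one treated individual, $\nu_i^2=1/n_i$. Validity then requires only $\kappa/\|q\|\to0$, which is the negligibility condition in Theorem 1 of Fogarty (2025). His further condition, which involves the unknown confounder, is not needed. In particular, $\widetilde P_\Gamma$ is asymptotically valid in his example where the separable algorithm fails. The difference is that $V_\Gamma$ depends on the observed assignment, and so responds to patterns of bias that inflate the variance.

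\subsection{The cost of conditioning}

Exactness would be of little use if it were bought by discarding information, as happens when the outcome is dichotomized. A chain contains a tiny fraction of the assignments in a large stratum, so such a loss might be feared here. The next theorem shows that asymptotically none occurs. From now on $P_\Gamma$ is the $p$-value (\ref{eq:p}) with $t=T_\Gamma$.

\begin{theorem}\label{thm:equiv}
Fix $\Gamma\geq1$. Consider a sequence of studies with $N\to\infty$ and arbitrary numbers and sizes of strata. Scale the scores so that $\|q\|^2=N$, and suppose that $\kappa=o(N^{1/8})$ and $\liminf\sigma_1^2/N>0$.
\begin{itemize}
\item[(i)] Under $p^*$, $T_\Gamma/\sigma_\Gamma$ is asymptotically standard normal.
\item[(ii)] Under $p^*$, and under any sequence of distributions contiguous to it, $P_\Gamma$ and $\widetilde P_\Gamma$ both equal $1-\Phi(T_\Gamma/\sigma_\Gamma)+o_p(1)$.
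\item[(iii)] Fix $b>0$ and $0<\alpha<1$. Suppose that, given the scores, $Z$ has distribution proportional to $p^*(z)\exp\{bT_\Gamma(z)/\sigma_\Gamma\}$. Both tests then have limiting power $\Phi\{b-\Phi^{-1}(1-\alpha)\}$ at level $\alpha$. No sequence of tests with level $\alpha$ under (\ref{eq:model}) has greater limiting power.
\end{itemize}
\end{theorem}

In this regime the auxiliary randomness vanishes, and both $p$-values agree with the unconditional tail probability of $T_\Gamma$ under $p^*$. That tail probability is a lower bound for the worst-case tail probability of $T_\Gamma$. Solving the optimization problem of \S\ref{sec:worst} for $T_\Gamma$ could therefore not improve the limiting power. At $\Gamma=1$, both tests are asymptotically equivalent to the ordinary permutation test based on $Z^Tq$.

\section{Design sensitivity}\label{sec:ds}

Now let the doses and responses be drawn from a generative model with a treatment effect. The design sensitivity (Rosenbaum, 2004) is the value $\tilde\Gamma$ such that the power of the sensitivity analysis tends to one for $\Gamma<\tilde\Gamma$ and to zero for $\Gamma>\tilde\Gamma$. For our tests it is determined by the dose difference $X$ in a pair drawn with probability proportional to $w_e$.

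\begin{theorem}\label{thm:ds}
Suppose that $\kappa=o_p(N)$. Suppose there are a constant $0<\bar w<\infty$ and a random variable $X$ in $[-1,1]$ such that
\[
N^{-1}\sum_{e\in\cE}w_e\,g\{d_e(Z)\}\to\bar w\,E\{g(X)\}
\]
in probability for every continuous $g$. If $E(X)>0$ and $\pr(X<0)>0$, then the equation
\begin{equation}\label{eq:ds}
E\big(\tilde\Gamma^{-X}\big)=1
\end{equation}
has a unique root $\tilde\Gamma>1$. Both $P_\Gamma$ and $\widetilde P_\Gamma$ tend in probability to zero for $1\leq\Gamma<\tilde\Gamma$, and to one for $\Gamma>\tilde\Gamma$. For a binary treatment, $\tilde\Gamma=\pr(X=1)/\pr(X=-1)$.
\end{theorem}

The convergence assumptions follow from the law of large numbers for independent, identically distributed strata of fixed size with $0<E(Q_i)<\infty$. With one treated individual per stratum, the formula reduces to $E(T_i^+)/E(T_i^-)$, as in Theorem 2 of Fogarty (2025).

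They also hold for a single stratum of independent draws of $(Z,Y)$ with scores $Y-\bar Y$, provided $Y$ is integrable and not constant. There $X$ is the difference of two independent doses, whose distributions are that of $Z$ reweighted by $(Y-EY)^+$ and by $(Y-EY)^-$. For example, let half the individuals be treated, with additive effect $\tau$ and standard normal errors $\epsilon$. Put $R(a)=E\{(a+\epsilon)^+\}/E\{(a+\epsilon)^-\}$. One large stratum has design sensitivity $R(\tau/2)^2$, while the same individuals arranged in pairs have $R(\tau/\sqrt2)$. At $\tau=1/\sqrt2$ these are $5.92$ and $3.53$.

\section{Discussion}

The absence of a stochastically dominating confounder has been the obstacle to exact sensitivity analysis beyond two-valued scores. Theorem \ref{thm:exact} removes it by conditioning. In every stratified design there is a random reference set on which the confounder $\1\{q_{ij}>0\}$ is least favorable for all increasing statistics at once.

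Three limitations should be kept in mind. First, the exact test is randomized, and in a small study its $p$-value can depend visibly on the chain. Second, Theorem \ref{thm:equiv} concerns $T_\Gamma$ and distributions contiguous to $p^*$; it does not say that $T_\Gamma$ is the best statistic against a fixed alternative. Even with one treated individual, neither the tilted nor the conventional statistic always has the larger design sensitivity (Fogarty, 2025). Third, we have treated sharp null hypotheses only. Fogarty (2023) shows that hypotheses about average effects raise separate difficulties beyond pairs.

Equation (\ref{eq:ds}) makes it possible to compare scores, stratum sizes and distributions of doses without first solving for a worst-case confounder. Which designs with continuous treatments are least sensitive to hidden bias is a natural next question.

\appendix
\begin{center}\Large Appendix\end{center}

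\section{Proofs of the finite-sample results}

\subsection{Proof of Lemma \ref{lem:stein}}

Fix $e$. Assignments with $d_e=0$ contribute nothing to $E_p[f(d_e)\{G(Z)+G(Z^e)\}]$. Group the others in pairs $\{z,z^e\}$ with $d_e(z)>0$. By (\ref{eq:balance}),
\begin{equation}\label{eq:pair}
E_p[f(d_e)\{G(Z)+G(Z^e)\}]=\sum_{z:\,d_e(z)>0}f\{d_e(z)\}\{G(z)+G(z^e)\}\{p(z)-\Gamma^{d_e(z)}p(z^e)\}.
\end{equation}
The last factor is nonpositive by (\ref{eq:local}). It is zero at $p^*$, because $u^*_{ij}=1$ and $u^*_{ik}=0$. Now write $G(Z)=\{G(Z)+G(Z^e)\}/2+\{G(Z)-G(Z^e)\}/2$, multiply by $w_ef(d_e)$, and sum over $e\in\cE_i$. This gives (\ref{eq:stein}). The final claim is the case $G=1$. \qed

\subsection{Proof of Theorem \ref{thm:exact}}

We begin with (iii). Give the doses in stratum $i$ their midranks. An upward move raises the total midrank held by $\cH_i$ by at least one, and a downward move lowers it by at least one. This total lies in an interval of length $|\cH_i|(n_i-|\cH_i|)\leq n_i^2/4$. So the elements of a chain are distinct and $\ell_i\leq n_i^2/4$. Each move takes $O(n_i^2)$ operations.

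For (i), fix a possible value $c$ of $C$. In stratum $i$, let $e_s$ be the unique pair exchanged between $z_i^{(s)}$ and $z_i^{(s+1)}$. Put $\delta_s=d_{e_s}(z_i^{(s+1)})>0$ and $\beta_s=w_{e_s}f(\delta_s)$. The downward move from $z_i^{(s+1)}$ to $z_i^{(s)}$ has probability $\beta_s/D_i(z_i^{(s+1)})$. By (\ref{eq:balance}), the reverse move has probability $\Gamma^{\delta_s}\beta_s/U_i(z_i^{(s)})$.

Step 1 can return $c_i$ only if $Z_i$ lies on $c_i$. Starting from $z_i^{(s)}$, it does so with probability
\[
K_i(s)=\prod_{r=s}^{\ell_i-1}\frac{\Gamma^{\delta_r}\beta_r}{U_i(z_i^{(r)})}\;\prod_{r=0}^{s-1}\frac{\beta_r}{D_i(z_i^{(r+1)})}.
\]
By (\ref{eq:omega}),
\begin{equation}\label{eq:K}
\frac{K_i(s+1)}{K_i(s)}=\Gamma^{-\delta_s}\frac{U_i(z_i^{(s)})}{D_i(z_i^{(s+1)})}=\Gamma^{-\delta_s}\frac{\omega_i(s+1)}{\omega_i(s)}.
\end{equation}

Let $S=(S_1,\ldots,S_I)$ be the positions of the observed assignments on their chains, and let $z(\mathbf s)\in\Omega$ be the assignment at positions $\mathbf s$. Every $p\in\cP_\Gamma$ is positive on $\Omega$, since exchanges connect $\Omega$. Bayes' rule gives $\pr_p(S=\mathbf s\mid C=c)\propto p\{z(\mathbf s)\}\prod_iK_i(s_i)$. Let $\omega$ be the product of the $\omega_i$, and put
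\[
\Lambda(\mathbf s)=\pr_p(S=\mathbf s\mid C=c)/\omega(\mathbf s).
\]
If $\mathbf s'$ is $\mathbf s$ with $s_i$ raised by one, then (\ref{eq:K}) and (\ref{eq:local}) give
\[
\frac{\Lambda(\mathbf s')}{\Lambda(\mathbf s)}=\Gamma^{-\delta_{s_i}}\,\frac{p\{z(\mathbf s')\}}{p\{z(\mathbf s)\}}\leq1,
\]
with equality at $p^*$. Thus $\Lambda$ is nonincreasing in each coordinate. Under $p^*$ it is identically one, so $S$ has conditional distribution $\omega$.

Let $\varphi(\mathbf s)=\pr(P_\Gamma\leq\alpha\mid S=\mathbf s,C=c)$, which does not depend on $p$. For fixed $\xi$ and $c$, (\ref{eq:p}) is a nonincreasing function of $t(Z)$. Since $t$ is increasing, $\varphi$ is nondecreasing in each coordinate. When $S\sim\omega$, (\ref{eq:p}) is a randomized probability integral transform and is uniform, so $E_\omega(\varphi)=\alpha$.

Two bounded, coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance (Esary, Proschan and Walkup, 1967). Applying this to $\varphi$ and $-\Lambda$,
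\[
\pr_p(P_\Gamma\leq\alpha\mid C=c)=E_\omega(\varphi\Lambda)\leq E_\omega(\varphi)E_\omega(\Lambda)=\alpha,
\]
with equality at $p^*$. The Monte Carlo $p$-value is also nonincreasing in $t(Z)$, for fixed draws and tie-breaking order. When $S\sim\omega$ it is uniform on $\{1,\ldots,B+1\}/(B+1)$ by exchangeability. So the same argument applies to it.

For (ii), recall that $D_i(z_i^{(0)})=0$ and $U_i(z_i^{(\ell_i)})=0$. By (\ref{eq:omega}), for any function $H$ on $\{0,\ldots,\ell_i+1\}$,
\begin{equation}\label{eq:parts}
\sum_{s=0}^{\ell_i}\omega_i(s)T_{\Gamma i}(z_i^{(s)})H(s)=\sum_{s=0}^{\ell_i}\omega_i(s)U_i(z_i^{(s)})\{H(s+1)-H(s)\}.
\end{equation}
Take $H=1$. \qed

\subsection{Bounds on the variance estimator}

For $e=(j,k)\in\cE_i$, put $a_e=q_{ij}+|q_{ik}|\leq2\kappa$. Then
\[
\sum_{e\in\cE_i}w_e=Q_i,\qquad\sum_{e\in\cE_i}w_ea_e=\sum_jq_{ij}^2 .
\]
Define
\[
V_i^{\uparrow}=\sum_{e\in\cE_i}w_e\{f(d_e)\}^-|\Delta_e|,\qquad V_i^{\downarrow}=\sum_{e\in\cE_i}w_e\{f(d_e)\}^+|\Delta_e| .
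\]
In the next lemma all these quantities are regarded as functions on $[0,1]^N$.

\begin{lemma}\label{lem:lip}
(a) Both $f(d_e)$ and $\Delta_e/a_e$ equal $d_e$ times a number in $[1/\Gamma,\Gamma]$. Consequently
\[
V_\Gamma=\tfrac12\sum_i(V_i^\uparrow+V_i^\downarrow)\leq\tfrac12\Gamma^2\|q\|^2,\qquad U_i\leq\Gamma Q_i,\qquad|\Delta_e|\leq2\Gamma\kappa .
\]
(b) Changing one coordinate $z_{il}$ changes $U_i$ by at most $\Gamma|q_{il}|$. It changes each of $V_i^\uparrow$ and $V_i^\downarrow$ by at most $4\Gamma^2\kappa|q_{il}|$.
\end{lemma}

\begin{proof}
On $[-1,1]$ we have $f'(d)=\Gamma^{-d}\in[1/\Gamma,\Gamma]$, and $f(0)=0$. Hence $\partial T_\Gamma/\partial z_{il}$ is $q_{il}$ times a number in $[1/\Gamma,\Gamma]$. Integrating along the segment from $z^e$ to $z$ proves (a).

For (b), nothing depends on $z_{il}$ if $q_{il}=0$. Suppose $l\in\cH_i$; the case $l\in\cL_i$ is symmetric. The pairs containing $l$ have total weight $q_{il}$. For each, $\{f(d_e)\}^\pm\in[0,\Gamma]$ and $|\Delta_e|\in[0,2\Gamma\kappa]$. This gives the bound for $U_i$, and shows that these pairs change $V_i^\uparrow$ or $V_i^\downarrow$ by at most $2\Gamma^2\kappa q_{il}$.

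For $e=(j,k)$ with $j\neq l$, $d_e$ does not involve $z_{il}$. The quantity $\Delta_e$ involves it only through
\[
w_{(l,k)}\{f(z_{il}-z_{ik})-f(z_{il}-z_{ij})\},
\]
which changes by at most $2\Gamma w_{(l,k)}$. These pairs therefore contribute at most
\[
2\Gamma^2\sum_{j,k}w_{(j,k)}w_{(l,k)}=2\Gamma^2\sum_k|q_{ik}|w_{(l,k)}\leq2\Gamma^2\kappa q_{il}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lower}
If $\sigma_1>0$, then for every $p\in\cP_\Gamma$,
\[
E_p(V_\Gamma)\geq\frac{\sigma_1^2}{\Gamma^4},\qquad\pr_p\Big(V_\Gamma<\frac{\sigma_1^2}{2\Gamma^4}\Big)\leq\exp\Big(-\frac{\sigma_1^2}{32\Gamma^2\kappa^2}\Big).
\]
\end{lemma}

\begin{proof}
Let $Y=\sum_ew_ea_ed_e^2$. By Lemma \ref{lem:lip}(a), $V_\Gamma\geq Y/(2\Gamma^2)$.

Let $\tilde p$ be any distribution on $\Omega$ that changes by a factor of at most $A$ under each exchange within a stratum. Any two distinct individuals $j,k$ in stratum $i$ can be carried to any two distinct individuals $l,m$ in that stratum by at most two transpositions. Hence
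\[
E_{\tilde p}(Z_{ij}-Z_{ik})^2\geq A^{-2}E_{\tilde p}(Z_{il}-Z_{im})^2 .
\]
The average of $(Z_{il}-Z_{im})^2$ over $l\neq m$ is $2\nu_i^2$. Therefore $E_{\tilde p}(Y)\geq2\sigma_1^2/A^2$. Taking $\tilde p=p$ and $A=\Gamma$ gives the first claim.

An exchange alters $Y$ by at most $c=4\kappa^2$. For $\lambda\geq0$, apply the same bound to $\tilde p\propto pe^{-\lambda Y}$, with $A=\Gamma e^{c\lambda}$:
\[
\frac{d}{d\lambda}\log E_p(e^{-\lambda Y})\leq-2\sigma_1^2\Gamma^{-2}e^{-2c\lambda}.
\]
Integrate up to $\lambda=1/(2c)$ and use Markov's inequality to get
\[
\pr_p(Y\leq\sigma_1^2/\Gamma^2)\leq\exp\Big\{-\frac{\sigma_1^2}{c\Gamma^2}\Big(\frac12-e^{-1}\Big)\Big\}.
\]
Since $1/2-e^{-1}>1/8$, the second claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:be}}

The proof is a one-sided, self-normalized form of the exchangeable pairs argument of Stein (1986). It is one-sided because (\ref{eq:stein}) is an inequality, and it works because the relevant solution of Stein's equation is nonnegative.

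For real $c$, let
\[
h(w)=\sqrt{2\pi}\,e^{w^2/2}\,\Phi\{\min(w,c)\}\,[1-\Phi\{\max(w,c)\}].
\]
This function is absolutely continuous and satisfies
\begin{equation}\label{eq:ode}
h'(w)=wh(w)+\1\{w\leq c\}-\Phi(c)\quad(w\neq c),\qquad0<h\leq1,\qquad|h'|\leq1;
\end{equation}
see Chen, Goldstein and Shao (2011, Lemmas 2.2 and 2.3). For $w>0$ the normal Mills ratio lies between $w/(1+w^2)$ and $1/w$. This gives $|h'(w)|\leq1/(1+w^2)$ for $|w|>|c|$. Thus $|wh'(w)|\leq1+|c|$ for all $w\neq c$, and $wh(w)$ is Lipschitz with constant $2+|c|$.

Set
\[
v=\frac{\sigma_1^2}{2\Gamma^4},\qquad\rho=\frac{\Gamma^3\kappa\|q\|^2}{v^{3/2}},\qquad\eta=\frac{2\Gamma\kappa}{\sqrt{v/2}}.
\]
Since $\sigma_1^2\leq\|q\|^2$, we have $v\leq\Gamma^2\|q\|^2/2$ and so $\eta\leq\sqrt2\rho$. Let $\chi(y)$ be zero for $y\leq v/2$, one for $y\geq v$, and linear in between. Define
\[
g(a,y)=h(a/\sqrt y)\,\chi(y)/\sqrt y\;\geq\;0,
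\]
with $g=0$ for $y\leq v/2$. The bounds on $h$ show that $g$ is Lipschitz in $y$ with constant $(2+|c|)(v/2)^{-3/2}$.

Abbreviate $T=T_\Gamma$, $V=V_\Gamma$, $W=T/\sqrt V$ and $\chi=\chi(V)$. Terms multiplied by $\chi$ are read as zero when $\chi=0$. Apply (\ref{eq:stein}) with $G(z)=g\{T(z),V(z)\}$ and sum over strata. This yields $E_p\{\chi Wh(W)\}\leq E_p(A_1+A_2)$, where
\begin{align*}
A_1&=\tfrac12\sum_ew_ef(d_e)\,[g(T,V)-g(T-\Delta_e,V)],\\
A_2&=\tfrac12\sum_ew_ef(d_e)\,[g(T-\Delta_e,V)-g\{T-\Delta_e,V(Z^e)\}].
\end{align*}
By Lemma \ref{lem:lip}, $|f(d_e)|\leq\Gamma$ and $|V(Z)-V(Z^e)|\leq4\Gamma^2\kappa a_e$. Hence $|A_2|\leq4\sqrt2(2+|c|)\rho$. Next,
\[
A_1=\chi\sum_e\frac{w_ef(d_e)\Delta_e}{2V}\int_0^1h'\big(W-r\Delta_e/\sqrt V\big)\,dr .
\]
The coefficients of the integrals are nonnegative and add to one. When $\chi>0$, the argument of $h'$ is within $\eta$ of $W$. So by (\ref{eq:ode}),
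\[
A_1\leq\chi\,[Wh(W)+(2+|c|)\eta+\1\{W\leq c+\eta\}-\Phi(c)].
\]
Cancelling $E_p\{\chi Wh(W)\}$ and rearranging,
\[
\pr_p(W>c+\eta,\ V\geq v)\leq E_p[\chi\1\{W>c+\eta\}]\leq1-\Phi(c)+5\sqrt2(2+|c|)\rho .
\]
Let $c$ increase to $x-\eta$, and use $\Phi(x)-\Phi(x-\eta)\leq\eta/\sqrt{2\pi}$. If $\rho\leq1/16$, then $\eta<0.09$ and we obtain
\[
\pr_p(W\geq x,\ V\geq v)\leq1-\Phi(x)+16(1+|x|)\rho .
\]
If $\rho>1/16$ this inequality is trivial.

Finally, put $\varepsilon=\kappa\|q\|^2/\sigma_1^3$, so that $16\rho=32\sqrt2\,\Gamma^9\varepsilon$. By Lemma \ref{lem:lower} and the inequality $e^{-y^2}\leq1/(2y)$ for $y>0$,
\[
\pr_p(V<v)\leq2\sqrt2\,\Gamma\kappa/\sigma_1\leq2\sqrt2\,\Gamma\varepsilon .
\]
Since $34\sqrt2<50$, the theorem follows. \qed

\section{Proofs of the large-sample results}

\subsection{A variance bound under the worst-case confounder}

The following lemma uses a martingale coupling of the kind employed by Pemantle and Peres (2014).

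\begin{lemma}\label{lem:conc}
If $G:\Omega_i\to\mathbb R$ changes by at most $c$ under every exchange of two doses, then its variance under $p^*$ is at most $2n_ic^2$.
\end{lemma}

\begin{proof}
Label the doses $1,\ldots,n_i$, and let $\lambda_l$ be $\Gamma$ raised to the value of dose $l$. Under $p^*$, the set $J$ of labels given to $\cH_i$ has probability proportional to $\prod_{l\in J}\lambda_l$ among sets of size $|\cH_i|$. Given $J$, labels are allocated uniformly within $\cH_i$ and within its complement.

Reveal whether $l\in J$ for $l=1,\ldots,n_i$ in turn, and then reveal each individual's label in turn. It suffices to bound each of the $2n_i$ increments of the resulting Doob martingale for $G$ by $c$.

In the second stage, interchanging two labels maps the allocations consistent with one outcome of a step bijectively onto those consistent with another. So these increments are at most $c$. The same map shows that $E_*(G\mid J)$ changes by at most $c$ when one element of $J$ is replaced.

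In the first stage, suppose $r$ members of $J$ remain to be chosen from $l,\ldots,n_i$. Label $l$ is chosen with probability $\lambda_l\pi_{r-1}/(\lambda_l\pi_{r-1}+\pi_r)$, where $\pi_r$ is the $r$th elementary symmetric polynomial in $\lambda_{l+1},\ldots,\lambda_{n_i}$. By Newton's inequality $\pi_r^2\geq\pi_{r-1}\pi_{r+1}$, this probability is nondecreasing in $r$. Generate the continuations following $l\in J$ and $l\notin J$ from common uniform variables. They agree until the second takes a label that the first does not. This must happen, and they agree thereafter. The two resulting sets differ by one replacement, so this increment is also at most $c$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:equiv}}

We work under $p^*$, under which the pairs $(Z_i,C_i)$ are independent across strata. Write $T$, $T_i$ and $\sigma$ for $T_\Gamma$, $T_{\Gamma i}$ and $\sigma_\Gamma$, and let $\sigma_{\Gamma i}^2=E_*(T_i^2)$. The symbol $K$ denotes constants depending only on $\Gamma$.

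Lemma \ref{lem:stein} with $G=T_i$ gives $\sigma_{\Gamma i}^2=E_*(V_i^\uparrow+V_i^\downarrow)/2$. Equation (\ref{eq:pair}) with $G=|\Delta_e|$, which is unchanged by the exchange $e$, gives $E_*(V_i^\uparrow)=E_*(V_i^\downarrow)$. So both expectations equal $\sigma_{\Gamma i}^2$. By Lemmas \ref{lem:lip} and \ref{lem:lower}, $\sigma^2/N$ is bounded above and away from zero. By Lemmas \ref{lem:lip}(b) and \ref{lem:conc},
\begin{equation}\label{eq:varV}
\var(V_i^\uparrow)+\var(V_i^\downarrow)\leq Kn_i\kappa^4 .
\end{equation}
Hence $V_\Gamma/\sigma^2\to1$ in probability. The Cauchy--Schwarz inequality gives $\sum_iQ_i\leq N$ and $Q_i^2\leq n_i\sum_jq_{ij}^2$.

\medskip\noindent\emph{Step 1: averaging the increments along a chain.}
Call stratum $i$ large if $n_i>N^{3/4}$, and small otherwise. There are at most $N^{1/4}$ large strata. Let $M=\lceil N^{1/4}\rceil$, and set $M_i=M$ for large strata and $M_i=1$ for small ones. Extend each chain by $z_i^{(s)}=z_i^{(\ell_i)}$ for $s>\ell_i$. With $S_i$ the position of $Z_i$, define
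\[
X_{im}=T_i(z_i^{(S_i+m)})-T_i(Z)\in[0,2\Gamma\kappa m],\qquad\zeta_i=U_i(Z)X_{iM_i}/M_i .
\]
We claim that
\begin{equation}\label{eq:lln}
E_*\Big|\sum_i\zeta_i-\sigma^2\Big|=o(N).
\end{equation}

Given $Z$, the states $y_m=z_i^{(S_i+m)}$ form the Markov chain of upward moves, absorbed when $U_i=0$. The increment $\theta_m=T_i(y_{m+1})-T_i(y_m)$ lies in $[0,2\Gamma\kappa]$. Its conditional mean $\bar\theta(y_m)$ given the past satisfies $U_i(y_m)\bar\theta(y_m)=V_i^\uparrow(y_m)$.

For a small stratum it follows that $E_*(\zeta_i)=\sigma_{\Gamma i}^2$ and $0\leq\zeta_i\leq K\kappa Q_i$. The sum of $\zeta_i$ over small strata therefore has variance at most $K\kappa^2N^{7/4}=o(N^2)$.

For a large stratum,
\begin{align*}
\zeta_i-V_i^\uparrow(Z)={}&\frac{U_i(Z)}{M}\sum_{m=0}^{M-1}\{\theta_m-\bar\theta(y_m)\}\\
&+\frac1M\sum_{m=0}^{M-1}\big[\{U_i(Z)-U_i(y_m)\}\bar\theta(y_m)+V_i^\uparrow(y_m)-V_i^\uparrow(Z)\big].
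\end{align*}
The first sum consists of martingale differences, so the first term has mean absolute value at most $K\kappa Q_iM^{-1/2}$. The second term is at most $K\kappa^2M$ in absolute value by Lemma \ref{lem:lip}(b). Summed over large strata, these bounds give $K(\kappa N^{7/8}+\kappa^2N^{1/2})=o(N)$. By (\ref{eq:varV}), the sum of $V_i^\uparrow-\sigma_{\Gamma i}^2$ over large strata has standard deviation at most $K\kappa^2N^{1/2}=o(N)$. This proves (\ref{eq:lln}).

\medskip\noindent\emph{Step 2: the conditional characteristic function.}
For real $\lambda$, put $\psi(x)=\exp(\mathrm i\lambda x/\sigma)$ and $\phi(\lambda)=E_*\{\psi(T)\mid C\}$. Given $C$, the $S_i$ are independent with distributions $\omega_i$. Hold the other strata fixed and apply (\ref{eq:parts}) in stratum $i$ to
\[
H(s)=\frac1{M_i}\sum_{m=0}^{M_i-1}\psi\Big\{T_i(z_i^{(s+m)})+\sum_{i'\neq i}T_{i'}\Big\}.
\]
The difference $H(s+1)-H(s)$ telescopes, and we obtain
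\[
E_*\Big\{\frac{T_i}{M_i}\sum_{m=0}^{M_i-1}\psi(T+X_{im})\Bigm|C\Big\}=E_*\Big[\frac{U_i}{M_i}\{\psi(T+X_{iM_i})-\psi(T)\}\Bigm|C\Big].
\]
The left side differs from $E_*\{T_i\psi(T)\mid C\}$ by at most $K|\lambda|\kappa(M_i-1)E_*(|T_i|\mid C)/\sigma$. By Taylor's theorem, the right side differs from $(\mathrm i\lambda/\sigma)E_*\{\zeta_i\psi(T)\mid C\}$ by at most $K\lambda^2\kappa^2MQ_i/\sigma^2$.

Multiply by $\mathrm i/\sigma$ and sum over strata. This gives
\[
|\phi'(\lambda)+\lambda\phi(\lambda)|\leq K(|\lambda|+\lambda^2)R_N\qquad\text{for all }\lambda,
\]
where
\[
R_N=E_*\Big(\Big|\frac{\sum_i\zeta_i}{\sigma^2}-1\Big|\Bigm|C\Big)+\frac{\kappa M}{\sigma^2}\sum_{i\text{ large}}E_*(|T_i|\mid C)+\frac{\kappa^2MN}{\sigma^3}.
\]
The first term has expectation $o(1)$ by (\ref{eq:lln}). Since $\sum_{i\text{ large}}\sigma_{\Gamma i}\leq N^{1/8}\sigma$, the second has expectation $O(\kappa N^{-1/8})$. The third is $O(\kappa^2N^{-1/4})$. So $R_N\to0$ in probability.

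Along any sequence of chains with $R_N\to0$, integrating the derivative of $e^{\lambda^2/2}\phi(\lambda)$ shows that $\phi(\lambda)\to e^{-\lambda^2/2}$ for every $\lambda$. The corresponding distribution functions then converge uniformly to $\Phi$. Therefore
\begin{equation}\label{eq:cclt}
\sup_x\big|\pr\{T(Z^*)\leq\sigma x\mid C\}-\Phi(x)\big|\to0\quad\text{in probability.}
\end{equation}
Under $p^*$, $Z$ and $Z^*$ have the same distribution given $C$. Averaging (\ref{eq:cclt}) over $C$ proves (i). Part (ii) under $p^*$ follows from (\ref{eq:cclt}) and $V_\Gamma/\sigma^2\to1$. The distribution of $(C,\xi)$ given $Z$ does not depend on the distribution of $Z$, so (ii) extends to contiguous sequences.

\medskip\noindent\emph{Step 3: local power.}
We bound $m(\lambda)=E_*(e^{\lambda T})$ for $\lambda\geq0$ in the manner of Chatterjee (2007). Lemma \ref{lem:stein} with $G=e^{\lambda T}$ and Lemma \ref{lem:lip}(a) give
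\[
m'(\lambda)\leq\lambda e^{2\Gamma\kappa\lambda}E_*(V_\Gamma e^{\lambda T})\leq\tfrac12\Gamma^2N\lambda e^{2\Gamma\kappa\lambda}m(\lambda).
\]
Thus $m(2b/\sigma)$ is bounded, while $m(b/\sigma)\geq1$ by Jensen's inequality. The likelihood ratio $e^{bT/\sigma}/m(b/\sigma)$ therefore has bounded second moment. It follows that the alternative in (iii) is contiguous to $p^*$. By (i) and uniform integrability, $T/\sigma$ tends in distribution to a normal variable with mean $b$ and variance one under this alternative. Part (ii) now gives the stated power.

Any test with level $\alpha$ under (\ref{eq:model}) has level $\alpha$ at $p^*$. By the Neyman--Pearson lemma, its power is at most that of the size-$\alpha$ test of $p^*$ that rejects for large $T/\sigma$. By (i), the critical value of that test tends to $\Phi^{-1}(1-\alpha)$, so its power has the same limit. \qed

\subsection{Proof of Theorem \ref{thm:ds}}

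The function $\gamma\mapsto E(e^{-\gamma X})$ is strictly convex. It equals one at zero, has derivative $-E(X)<0$ there, and tends to infinity because $\pr(X<0)>0$. So (\ref{eq:ds}) has a unique root $\tilde\Gamma>1$. Moreover, $E\{f(X)\}$ is positive for $1\leq\Gamma<\tilde\Gamma$ and negative for $\Gamma>\tilde\Gamma$.

By assumption, $T_\Gamma/N\to\bar wE\{f(X)\}$ and $\sum_iQ_i/N\to\bar w$ in probability. Whatever the data, the reference variable $T_\Gamma(Z^*)$ has conditional mean zero, by (\ref{eq:parts}) with $H=1$. By (\ref{eq:parts}) with $H(s)=T_{\Gamma i}(z_i^{(s)})$ and Lemma \ref{lem:lip}(a), its conditional variance is at most $2\Gamma^2\kappa\sum_iQ_i=o_p(N^2)$. Chebyshev's inequality gives the claims for $P_\Gamma$.

Likewise $V_\Gamma\leq\Gamma^2\kappa\sum_iQ_i=o_p(N^2)$, and $V_\Gamma>0$ whenever $T_\Gamma\neq0$. This gives the claims for $\widetilde P_\Gamma$.

For a binary treatment, $E(\Gamma^{-X})-1=(\Gamma-1)\{\pr(X=-1)-\pr(X=1)/\Gamma\}$, which yields the last formula. \qed

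\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Basse, G. W., Feller, A. and Toulis, P. (2019). Randomization tests of causal effects under interference. \emph{Biometrika} 106, 487--494.

Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. \emph{Biometrika} 76, 633--642.

Chatterjee, S. (2007). Stein's method for concentration inequalities. \emph{Probability Theory and Related Fields} 138, 305--321.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.

Chiu, E. K. and Kang, H. (2025). Exact, nonparametric sensitivity analysis for observational studies of contingency tables. arXiv:2507.17207.

Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables, with applications. \emph{Annals of Mathematical Statistics} 38, 1466--1474.

Fogarty, C. B. (2023). Testing weak nulls in matched observational studies. \emph{Biometrics} 79, 2196--2207.

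Fogarty, C. B. (2025). Tilted sensitivity analysis in matched observational studies. arXiv:2503.09736.

Gastwirth, J. L., Krieger, A. M. and Rosenbaum, P. R. (2000). Asymptotic separability in sensitivity analysis. \emph{Journal of the Royal Statistical Society, Series B} 62, 545--555.

Mantel, N. and Haenszel, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease. \emph{Journal of the National Cancer Institute} 22, 719--748.

Pemantle, R. and Peres, Y. (2014). Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. \emph{Combinatorics, Probability and Computing} 23, 140--160.

Pinelis, I. (2009). Optimal two-value zero-mean disintegration of zero-mean random variables. \emph{Electronic Journal of Probability} 14, 663--727.

Rosenbaum, P. R. (1987). Sensitivity analysis for certain permutation inferences in matched observational studies. \emph{Biometrika} 74, 13--26.

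Rosenbaum, P. R. (1988). Sensitivity analysis for matching with multiple controls. \emph{Biometrika} 75, 577--581.

Rosenbaum, P. R. (1989). Sensitivity analysis for matched observational studies with many ordered treatments. \emph{Scandinavian Journal of Statistics} 16, 227--236.

Rosenbaum, P. R. (1995). Quantiles in nonrandom samples and observational studies. \emph{Journal of the American Statistical Association} 90, 1424--1431.

Rosenbaum, P. R. (2004). Design sensitivity in observational studies. \emph{Biometrika} 91, 153--164.

Rosenbaum, P. R. (2018). Sensitivity analysis for stratified comparisons in an observational study of the effect of smoking on homocysteine levels. \emph{Annals of Applied Statistics} 12, 2312--2334.

Rosenbaum, P. R. (2025). A conditioning tactic that increases design sensitivity in observational block designs. \emph{Journal of the Royal Statistical Society, Series B} 87.

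Rosenbaum, P. R. and Krieger, A. M. (1990). Sensitivity of two-sample permutation inferences in observational studies. \emph{Journal of the American Statistical Association} 85, 493--498.

Stein, C. (1986). \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics.

Zhang, J. and Heng, S. (2024). Bridging the gap between design and analysis: randomization inference and sensitivity analysis for matched observational studies with treatment doses. arXiv:2409.12848.

Zhang, J., Small, D. S. and Heng, S. (2024). Sensitivity analysis for matched observational studies with continuous exposures and binary outcomes. arXiv:2401.06909.

\endgroup
\end{document}
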